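# Robust Uncapacitated Lot Sizing with an Integer Uncertainty Budget in Near-Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage robust lot sizing models of Li and Romero Morales, with $n$ periods and nonnegative demand intervals. Their parameters are an uncertainty budget $\Gamma$, a minimum deviation level $\beta$ and, in the range model, a minimum number $\Theta$ of protected periods. We show that the dynamic program proposed for these models can return less than the optimal value, and we replace it. We solve the budget model in $\mathcal O(n^3\log n)$ time when $\Gamma$ is an integer or has fractional part at least $\beta$, and the range model in $\mathcal O(\Theta n^4\log n)$ time. In both cases, a $(1+\varepsilon)$-approximation takes $\mathcal O(n\log n)$ time for fixed $\varepsilon$. We also prove that an exponent of $n$ below 3 for the budget model, or below 4 for the range model, would give an exponential speedup for the satisfiability of branching programs. For the remaining fractional budgets, the budget model is NP-hard when $\beta$ is part of the input.

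*Keywords:* inventory, lot sizing, robust optimization, uncertainty budget, fine-grained complexity

## 1. Introduction

Production plans are usually drawn up before demand is known. Robust optimization responds by evaluating each plan in its worst scenario. Soyster [16] lets all parameters take their worst values simultaneously, which tends to be expensive. Bertsimas and Sim [3, 4] limit the total scaled deviation by a budget. They show that a 0–1 problem with budgeted cost uncertainty reduces to a family of deterministic problems indexed by a threshold.

Our deterministic starting point is the Uncapacitated Lot Sizing (ULS) model. Period $i$ has demand $d_i\ge0$, setup cost $f_i\ge0$, unit production cost $p_i>0$ and unit holding cost $h_i\ge0$. With $I_0=0$ and a large constant $M$, it reads

$$\min\ \sum_{i=1}^n(f_iy_i+p_ix_i+h_iI_i)$$
$$\text{s.t.}\quad I_{i-1}+x_i=I_i+d_i,\quad 0\le x_i\le My_i,\quad I_i\ge0,\quad y_i\in\{0,1\},\qquad i=1,\dots,n.\tag{1}$$

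Wagner and Whitin [18] solve it in $\mathcal O(n^2)$ time, and this was reduced to $\mathcal O(n\log n)$ in [2, 8, 17].

Robust inventory models with a budget are studied in [5, 9, 15]. In particular, Solyalı et al. [15] give a polynomially solvable formulation with backlogging. The work closest to ours is that of Li and Romero Morales [11], in which setups precede the demand realization and production follows it. They introduce the ULS model with Uncertainty Budget (ULSUB) and the ULS model with Uncertainty Range (ULSUR). Their main result is a dynamic program, stated to solve these models in $\mathcal O(\Gamma^2n^2)$ and $\mathcal O(\Gamma\Theta n^2)$ time, respectively.

In this paper, we show that this dynamic program fails on an instance with three periods. We then give correct algorithms, together with evidence that they leave limited room for improvement. Demand intervals are nonnegative throughout. We call $\Gamma$ *regular* if it is an integer or its fractional part is at least the minimum deviation level $\beta$. The results are as follows.

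| | ULSUB, regular $\Gamma$ | ULSUR |
|---|---|---|
| Stated in [11], for an incorrect recursion | $\mathcal O(\Gamma^2n^2)$ | $\mathcal O(\Gamma\Theta n^2)$ |
| Threshold enumeration [3, 14] combined with [18] | $\mathcal O(n^4)$ | $\mathcal O(n^6)$ |
| Exact solution (Theorem 4.2) | $\mathcal O(n^3\log n)$ | $\mathcal O(\Theta n^4\log n)$ |
| $(1+\varepsilon)$-approximation (Theorem 4.4) | $\mathcal O(\varepsilon^{-1}n\log n)$ | $\mathcal O(\varepsilon^{-2}n\log n)$ |
| Conditional barrier (Theorems 5.2 and 5.3) | $n^{3-\varepsilon}$ | $\Gamma^{\mathcal O(1)}n^{4-\varepsilon}$ |

The last row means that such a running time would decide the satisfiability of branching programs of size $m$ on $N$ variables in $2^{(1-\delta)N}m^{\mathcal O(1)}$ time, for some $\delta>0$. We know of no such algorithm. If none exists, the exponent of the ULSUB model with regular budgets is exactly 3. Budgets that are not regular are handled in polynomial time when $\beta\le1/2$ (Proposition 4.3), and are NP-hard when $\beta$ is part of the input (Proposition 5.4).

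Our exact ULSUB bound is smaller than the one stated in [11] only when $\Gamma$ exceeds roughly $\sqrt{n\log n}$, and our exact ULSUR bound is larger than the stated one. However, any algorithm attaining the stated ULSUR bound would break the barrier in the last row. Likewise, attaining the stated ULSUB bound for all $\Gamma$ and $\beta$ would imply P = NP.

Several of our tools are known. Threshold representations come from [3, 13], and Puerto et al. [14] extend them to convex ordered median objectives. Thresholds are rounded for approximation in [7, 10]. Splitting the variables of a satisfiability instance into a few parts goes back to Williams [19], and branching programs were introduced as a source of polynomial lower bounds by Abboud et al. [1]. We do not assume the Strong Exponential Time Hypothesis, whose refutation was announced in 2026; see [6, 12]. That result concerns clauses of bounded width, whereas branching programs include CNF formulas of any width and polynomial size.

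Section 2 states the models and gives the counterexample. Section 3 describes the worst case for a fixed plan, and Section 4 builds the algorithms on this description. Section 5 contains the hardness results, and Section 6 concludes.

## 2. Formulations

We use the following notation.

- $\tilde d_i$ and $\hat d_i$: the nominal demand and its maximum deviation, where $0\le\hat d_i\le\tilde d_i$;
- $w_i$: the scaled deviation, so that $d_i=\tilde d_i+w_i\hat d_i$;
- $z_i$: a binary variable marking the periods that deviate;
- $\Gamma\in[0,n]$, $\beta\in(0,1)$ and $\Theta\in\mathbb Z$: the budget, the minimum deviation level and the minimum number of deviating periods.

The ULSUR model of [11] is

$$\min_{\mathbf y}\ \max_{\mathbf z,\mathbf w}\ \min_{\mathbf x,\mathbf I}\ \sum_{i=1}^n(f_iy_i+p_ix_i+h_iI_i),$$

where $(\mathbf y,\mathbf x,\mathbf I)$ satisfies (1) and $(\mathbf z,\mathbf w)$ satisfies

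$$\beta z_i\le w_i\le z_i\quad(i=1,\dots,n),\qquad \sum_iw_i\le\Gamma,\qquad \sum_iz_i\ge\Theta.\tag{2}$$

The ULSUB model omits the last constraint. As in [11], we assume $\Gamma<\Theta\le n$ in the ULSUR model. We also assume $\beta\Theta\le\Gamma$, since otherwise (2) has no solution.

A *plan* is a vector $\mathbf y$ with a setup no later than the first positive nominal demand. Let $H_i=h_1+\dots+h_{i-1}$ and $q_k=p_k-H_k$. A unit produced in period $k$ for period $i\ge k$ costs $\alpha_{ki}=q_k+H_i$. In the second stage, period $i$ is therefore served by a setup $k(i)\le i$ with the smallest $q_k$, whatever the demand. We call $\alpha_{k(i),i}$ the *price* of period $i$, and write

$$\mathrm{Nom}(\mathbf y)=\sum_i f_iy_i+\sum_i\tilde d_i\alpha_{k(i),i},\qquad c_i(\mathbf y)=\hat d_i\alpha_{k(i),i}.$$

Periods before the first setup contribute zero. The robust cost of a plan is $\mathrm{Nom}(\mathbf y)+\max\sum_ic_i(\mathbf y)w_i$.

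Deleting a setup whose $q_k$ is not below that of every earlier setup changes no price. Hence some optimal plan is *reduced*, meaning that $k(i)$ is always the latest setup up to period $i$.

The recursion in Section 4 of [11] has the form

$$G(t+1,\boldsymbol\Gamma)=\min_k\max_{\boldsymbol\Delta}\{G(k,\boldsymbol\Gamma-\boldsymbol\Delta)+\phi(k,t,\boldsymbol\Delta)\}.$$

Here $\boldsymbol\Gamma$ lists the deviations to be placed in periods $1,\dots,t$, and $\phi$ is the worst cost of the regeneration interval $[k,t]$ when it receives the deviations $\boldsymbol\Delta$. The setups before period $k$ are thus allowed to depend on $\boldsymbol\Delta$, which the models forbid.

**Proposition 2.1.** *The recursion of [11] can return less than the optimal value, for both models.*

*Proof.* Let $\mathbf h=\mathbf 0$, $\mathbf p=(4,2,1)$, $\mathbf f=(0,6,0)$, $\tilde{\mathbf d}=\hat{\mathbf d}=(1,2,6)$, $\Gamma=1$, $\beta=0.2$ and $\Theta=2$. The worst ULSUB scenario has one deviation of size 1. The worst ULSUR scenario has two, of sizes 0.8 and 0.2. The four plans have the following costs.

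| Setups | Nom | $\mathbf c$ | ULSUB | ULSUR |
|---|---|---|---|---|
| 1, 3 | 18 | (4, 8, 6) | 26 | 25.6 |
| 1, 2, 3 | 20 | (4, 4, 6) | 26 | 25.6 |
| 1, 2 | 26 | (4, 4, 12) | 38 | 36.4 |
| 1 | 36 | (4, 8, 24) | 60 | 56.8 |

For the first two periods, the recursion gives $12$, $13.6$, $17.2$, $18$ and $18$ when they receive the deviations $\emptyset$, $\{0.2\}$, $\{0.8\}$, $\{0.8,0.2\}$ and $\{1\}$, respectively. The interval $[3,3]$ costs $6+6w_3$. Taking $k=3$ gives $\max\{18+6,\ 12+12\}=24$ for the deviation $\{1\}$. For the deviations $\{0.8,0.2\}$, it gives

$$\max\{18+6,\ 17.2+7.2,\ 13.6+10.8\}=24.4.$$

These are the only two lists of deviations that [11] uses for this instance. The recursion thus returns at most $24.4$, while the optimal values are $26$ and $25.6$. □

## 3. Properties

For a real vector $\mathbf c$, let $c_{(1)}\ge c_{(2)}\ge\dots$ be its entries in sorted order. For $u$ between zero and the length of $\mathbf c$, let $T_u(\mathbf c)$ be the sum of the $\lfloor u\rfloor$ largest entries plus the fraction $u-\lfloor u\rfloor$ of the next one.

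**Lemma 3.1.** *Let $\mathbf c\ge\mathbf 0$. The maximum of $\sum_ic_iw_i$ is as follows.*

1. *In the ULSUR model, it is $(1-\beta)T_u(\mathbf c)+\beta T_\Theta(\mathbf c)$, where $u=(\Gamma-\beta\Theta)/(1-\beta)$.*
2. *In the ULSUB model with regular $\Gamma$, it is $T_\Gamma(\mathbf c)$.*
3. *In the ULSUB model with any other $\Gamma$, it is the larger of $T_{\lfloor\Gamma\rfloor}(\mathbf c)$ and the value in (1) for $\Theta=\lceil\Gamma\rceil$. The second value is omitted if $\beta\lceil\Gamma\rceil>\Gamma$.*

*Proof.* Number the periods by nonincreasing $c_i$, and let $S_j=w_1+\dots+w_j$. With $c_{n+1}=0$, we have $\sum_ic_iw_i=\sum_j(c_j-c_{j+1})S_j$. It is therefore enough to maximize all the $S_j$ simultaneously.

In the ULSUR model, for $j\le\Theta$, at least $\Theta-j$ of the later periods deviate. Hence $S_j\le\min\{j,\Gamma-\beta(\Theta-j)\}$. For $j\ge\Theta$, we have $S_j\le\Gamma$. In both cases,

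$$S_j\le(1-\beta)\min\{j,u\}+\beta\min\{j,\Theta\}.$$

The vector attaining all these bounds has its first $\Theta$ entries in $[\beta,1]$, the others zero, and total $\Gamma$. It is feasible, which proves (1).

In the ULSUB model, $S_j\le\min\{j,\Gamma\}$, and the vector attaining these bounds is feasible when $\Gamma$ is regular. This proves (2). For (3), distinguish whether at most $\lfloor\Gamma\rfloor$ or at least $\lceil\Gamma\rceil$ periods deviate. □

The next identity is standard [3, 13].

**Lemma 3.2.** *For every real $\theta$, we have $T_u(\mathbf c)\le u\theta+\sum_i(c_i-\theta)^+$. Equality holds at $\theta=c_{(j)}$ whenever $j-1\le u\le j$.*

*Proof.* Write $T_u(\mathbf c)=\sum_js_jc_{(j)}$, with $\mathbf s=(1,\dots,1,u-\lfloor u\rfloor,0,\dots,0)$. Then $T_u(\mathbf c)=u\theta+\sum_js_j(c_{(j)}-\theta)$. Each summand is at most $(c_{(j)}-\theta)^+$. At the stated $\theta$, entries above $\theta$ have weight one and entries below it have weight zero. □

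The possible thresholds form the set $\mathcal C=\{0\}\cup\{\hat d_i\alpha_{ki}:k\le i\}$, of size $\mathcal O(n^2)$. The ULSUR model needs two thresholds, but not every pair can occur. For $\theta\in\mathcal C$, let $\mathcal C(\theta)$ contain $\theta$ and, for each $k$, the first $\Theta-1$ terms exceeding $\theta$ in the sequence

$$\hat d_k\alpha_{kk},\ \hat d_{k+1}\alpha_{k,k+1},\ \dots,\ \hat d_n\alpha_{kn}.$$

If there are fewer such terms, we take them all. Then $|\mathcal C(\theta)|\le n\Theta$.

**Lemma 3.3.** *For a reduced plan and any $j\le\Theta$, we have $c_{(j)}\in\mathcal C(c_{(\Theta)})$.*

*Proof.* Suppose that $c_{(j)}>c_{(\Theta)}$, and let $i$ be a period attaining $c_{(j)}$. All periods from $k(i)$ to $i$ are served by $k(i)$. Their values are therefore an initial part of the sequence for $k(i)$. At most $\Theta-1$ of them exceed $c_{(\Theta)}$. □

## 4. The solution approach

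In cases (1) and (2) of Lemma 3.1, the robust cost is $\mathrm{Nom}(\mathbf y)+\sum_l\lambda_lT_{u_l}(\mathbf c(\mathbf y))$. The ULSUB model has the single pair $(\lambda_1,u_1)=(1,\Gamma)$. The ULSUR model has the pairs $(1-\beta,u)$ and $(\beta,\Theta)$. For $\boldsymbol\theta\ge\mathbf 0$, define

$$F(\boldsymbol\theta)=\sum_l\lambda_lu_l\theta_l+\min_{\mathbf y}\Big\{\mathrm{Nom}(\mathbf y)+\sum_l\lambda_l\sum_i(c_i(\mathbf y)-\theta_l)^+\Big\}.\tag{3}$$

By Lemma 3.2, a plan attaining the minimum in (3) has robust cost at most $F(\boldsymbol\theta)$. Moreover, $F$ equals the optimal value at the thresholds that Lemma 3.2 assigns to an optimal plan.

The minimum in (3) is not an ordinary ULS problem, because the cost of a period is nonlinear in its price. We show that it can be found just as quickly. Running times count arithmetic operations and comparisons.

**Lemma 4.1.** *The value $F(\boldsymbol\theta)$ and a minimizing plan can be computed in $\mathcal O(n\log n)$ time.*

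*Proof.* The cost of serving period $i$ from a setup with $q_k=q$ is

$$g_i(q)=\tilde d_i(q+H_i)+\sum_l\lambda_l\big(\hat d_i(q+H_i)-\theta_l\big)^+.$$

This function is nondecreasing, with at most two breakpoints. Requiring each period to use the latest setup therefore lowers the cost of no plan, and it leaves the cost of reduced plans unchanged. So we may impose this rule.

Let $B_t(q)$ be the minimum cost of periods $t,\dots,n$ when the last setup before $t$ has value $q$. Let $C_t$ be the minimum cost of these periods with a setup in $t$. Then $B_{n+1}=0$ and

$$C_t=f_t+g_t(q_t)+B_{t+1}(q_t),\qquad B_t(q)=\min\{C_t,\ g_t(q)+B_{t+1}(q)\}.$$

The required minimum is the least $C_k$ over the periods $k$ up to the first positive nominal demand. It is zero if there is no demand. By induction, every $B_t$ is nondecreasing.

We store $B_t$ as an array indexed by the sorted values $q_1,\dots,q_n$. To pass from $t+1$ to $t$, we first add $g_t$, by adding affine functions of $q$ to at most three suffixes. We then read the entry at $q_t$ to obtain $C_t$. Finally, we overwrite with $C_t$ all entries that exceed it. These entries form a suffix.

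All updates have the form $B\mapsto\epsilon B+aq+b$ with $\epsilon\in\{0,1\}$, and such maps are closed under composition. Keep a balanced binary tree over the array, in which each node stores a pending map and the current value of its last entry. Updating a suffix, reading an entry and finding the first entry above $C_t$ then each take $\mathcal O(\log n)$ time.

To recover a plan, record the overwritten suffix for each $t$. Starting from the best first setup, move forward in time, and set up in $t$ whenever the current $q$ lies in that suffix. □

**Theorem 4.2.** *The ULSUB model with regular $\Gamma$ can be solved in $\mathcal O(n^3\log n)$ time. The ULSUR model can be solved in $\mathcal O(\Theta n^4\log n)$ time.*

*Proof.* For the ULSUB model, evaluate $F$ at the $\mathcal O(n^2)$ points of $\mathcal C$. For the ULSUR model, evaluate it at the $\mathcal O(\Theta n^3)$ pairs with $\theta_2\in\mathcal C$ and $\theta_1\in\mathcal C(\theta_2)$. Each set $\mathcal C(\theta_2)$ is built in $\mathcal O(n^2)$ time. By Lemmas 3.2 and 3.3, these lists contain the thresholds of an optimal reduced plan. The plan belonging to the smallest value of $F$ is therefore optimal, and Lemma 4.1 gives the running times. □

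If $\mathbf p$, $\mathbf h$ and $\hat{\mathbf d}$ are time-invariant, then $|\mathcal C|\le n+1$, and the bounds become $\mathcal O(n^2\log n)$ and $\mathcal O(n^3\log n)$.

For a budget that is not regular, the worst case is the larger of two expressions. These must be compared plan by plan, so solving two separate problems is not enough.

**Proposition 4.3.** *If $\beta\le1/2$, the ULSUB model can be solved for every $\Gamma$ in $\mathcal O((\Gamma+1)n^4\log n)$ time.*

*Proof.* By Theorem 4.2, we may assume $\Gamma=g+\varphi$, with $g$ an integer and $0<\varphi<\beta$. If $g=0$, no period can deviate, and the problem is deterministic. Otherwise, take the ULSUR weights for $\Theta=g+1$, for which

$$u=g-\frac{\beta-\varphi}{1-\beta}\in[g-1,g].$$

Let $J=\sum_l\lambda_l[u_l\theta_l+\sum_i(c_i-\theta_l)^+]$. It is at least the ULSUR worst case, with equality at $(\theta_1,\theta_2)=(c_{(g)},c_{(g+1)})$. Since $\sum_i(c_i-\theta)^+\ge T_g(\mathbf c)-g\theta$, we also have

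$$J\ge T_g(\mathbf c)+\beta\theta_2-(\beta-\varphi)\theta_1,$$

with equality if both thresholds lie in $[c_{(g+1)},c_{(g)}]$.

Put $\rho=1-\varphi/\beta$. By Lemma 3.1(3), $J$ is at least the ULSUB worst case whenever $\theta_2\ge\rho\theta_1$. At $\theta_1=c_{(g)}$ and $\theta_2=\max\{c_{(g+1)},\rho c_{(g)}\}$, it equals one of the two expressions in that lemma, and hence equals the worst case. It thus suffices to evaluate $F$ at the pairs of Theorem 4.2 with $\theta_2\ge\rho\theta_1$, and at the pairs $(\theta,\rho\theta)$ with $\theta\in\mathcal C$. □

**Theorem 4.4.** *For $0<\varepsilon\le1$, a plan within a factor $1+\varepsilon$ of the optimum can be found in $\mathcal O(\varepsilon^{-1}n\log n)$ time for the ULSUB model with regular $\Gamma$, and in $\mathcal O(\varepsilon^{-2}n\log n)$ time for the ULSUR model.*

*Proof.* Compute $E=\min\mathrm{Nom}(\mathbf y)$ by Lemma 4.1, with no thresholds. Since $\hat d_i\le\tilde d_i$, the optimal robust cost lies in $[E,2E]$. If $E=0$, the nominal plan is optimal. Otherwise, discard any term with $u_l=0$.

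The minimum in (3) is at least $E$, so optimal thresholds satisfy $\lambda_lu_l\theta_l\le E$. Round each $\lambda_lu_l\theta_l$ up to a multiple of $\varepsilon E/2$. This adds at most $\varepsilon E$ to the first sum in (3) and does not increase the minimum. It is therefore enough to try $\mathcal O(1/\varepsilon)$ values for each threshold. □

## 5. Complexity analysis

A *branching program of size $m$* on $N$ Boolean variables has levels $0,\dots,m$, each with at most $m$ nodes. The first and last levels have one node each. Step $r$ queries one variable and has arcs from level $r-1$ to level $r$, each marked 0 or 1. The program is *satisfiable* if, for some assignment, a path from the first level to the last has all its marks equal to the queried values. By padding, we take $m$ to be even.

We say that branching programs admit an *exponential speedup* if their satisfiability can be decided in $2^{(1-\delta)N}m^{\mathcal O(1)}$ time for some $\delta>0$.

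All three reductions below use one embedding. In this section, the letters $x$, $y$, $z$ and $t$ are reused for the states of a layered graph.

### 5.1. Embedding a chain

A *chain* has nonempty finite layers $V_0,\dots,V_L$, a rational cost $\psi(v)$ for each element, and a set of labels $\{0,\dots,B-1\}$. Link $j$, from $V_{j-1}$ to $V_j$, is specified by:

- integer *offsets* $\eta_{j1}\le\dots\le\eta_{jP_j}$, where $P_j\ge0$;
- an integer *output* $\xi(v)$ and a label $b^+(v)$ for each $v\in V_{j-1}$;
- a rational $D(v)$, a count $\kappa(v)\in\{0,\dots,P_j\}$ and a label $b^-(v)$ for each $v\in V_j$.

Each link is either *fixed*, meaning $\kappa\equiv P_j$, or *moving*, meaning $\kappa=D$.

A *selection* picks one element $v_j$ from each layer. Its *length* is

$$\ell=\sum_j\psi(v_j)+\sum_{j\ge1}\xi(v_{j-1})D(v_j).$$

A selection is a *path* if $b^+(v_{j-1})=b^-(v_j)$ for all $j$. The *readings* of a path on link $j$ are the numbers $\xi(v_{j-1})+\eta_{js}$ for $s=1,\dots,\kappa(v_j)$.

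**Lemma 5.1.** *Let the integer $A\ge1$ bound all outputs and offsets in absolute value, let $R=80AB$, and let $\Delta\ge0$. One can construct a constant $C$, and costs and nominal demands for $n=\mathcal O(\sum_j|V_j|+B\sum_j(P_j+1))$ periods, with the following properties. For each link $j$, there are $BP_j$ periods of nominal demand 1, called its probes.*

*(a) Each path corresponds to a plan of nominal cost $C+\ell$. In this plan, all probes have prices in $[1.8R,3.2R]$. For each reading, one probe of the same link has price $3R$ plus that reading. All other probes have prices below $3R-2A$.*

*(b) Every other plan has nominal cost greater than $C+\Delta$.*

*The construction takes $\mathcal O(n\log n)$ operations. If the given numbers are multiples of $1/E$ and at most $E$ in absolute value, for an integer $E$, then the constructed numbers are multiples of $1/E$ bounded by a polynomial in $nE$.*

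*Proof.* Let $\Lambda=8A$, and let the integer $D^*\ge1$ be at least $\max|D|+\max_jP_j$. We choose integers $\Lambda'\ge8D^*$ and $W$ later, in this order. On $V_L$, set $\xi=b^+=0$.

*Periods.* The horizon consists of blocks $0,\dots,L$. Block $j$ has one *candidate* period of zero demand for each $v\in V_j$, and it ends with an *anchor* period of demand $W$. Block 0 contains nothing else.

For $j\ge1$, the part before the anchor consists of segments $b=0,\dots,B-1$. Segment $b$ contains one probe for each offset, in order, and the candidates with $b^-(v)=b$. On a fixed link, the candidates follow the probes, in order of $D$. On a moving link, candidate $v$ comes after exactly $\kappa(v)$ probes of its segment.

We insert filler periods so that the demand in the block before candidate $v$ is

$$\bar D(v)=D(v)+\Lambda'(b^-(v)+1).$$

To do so, open segment $b$ with a filler that raises the cumulative demand to $\Lambda'(b+1)-D^*$ on a fixed link, or to $\Lambda'(b+1)$ on a moving link. On a fixed link, also put a filler before each candidate. All filler demands are nonnegative, since $\Lambda'\ge2D^*$.

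*Prices.* Let $\bar\xi(v)=\xi(v)-\Lambda b^+(v)$. For probe $s$ of segment $b$ in block $j$, let $\bar\eta=\eta_{js}+\Lambda b$. Any other period inherits $\bar\eta$ from the preceding probe of its block, or has $\bar\eta=-R/10$ if there is none. Then $|\bar\xi|,|\bar\eta|\le R/10$, and $\bar\eta$ is nondecreasing within each block. In block $j$, set

$$H_i=(j+3)R+\bar\eta_i,\qquad q_v=-(j+1)R+\bar\xi(v).$$

We take $h_i=H_{i+1}-H_i\ge0$, $h_n=0$ and $p_v=q_v+H_v>0$. A period then has price $2R+\bar\xi+\bar\eta$ if served from its own block, and $3R+\bar\xi+\bar\eta$ if served from the previous one.

The plan of a selection sets up in its candidates. Consider a path whose label on link $j$ is $b$. The first $\kappa(v_j)$ probes of segment $b$ have prices $3R+\xi(v_{j-1})+\eta_{js}$. Probes in earlier segments cost at most $3R+2A-\Lambda$, and those after $v_j$ cost at most $2.2R$. This proves the statements about prices.

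*Setup costs.* Apart from setups, the nominal cost of a selection consists of a constant, the terms $W\bar\xi(v_j)$, the products $\bar\xi(v_{j-1})\bar D(v_j)$, and terms that depend on a single candidate and not on $W$. Write $b=b^+(v_{j-1})$ and $b'=b^-(v_j)$. Up to further terms that depend on a single candidate,

$$\bar\xi\bar D=\xi D+(b'-b)(\Lambda'\xi+\Lambda D)+\tfrac12\Lambda\Lambda'(b-b')^2.$$

The last two terms vanish if $b=b'$. Otherwise their sum is at least $\Lambda\Lambda'/4$, because $|\xi|\le\Lambda/8$ and $|D|\le\Lambda'/8$.

Let $\chi(v)$ collect all the single-candidate terms that do not involve $W$, and set

$$f_v=W\big(R/2-\bar\xi(v)\big)+\psi(v)-\chi(v).$$

There is now a constant $C$ such that every path costs $C+\ell$, and every other selection costs at least $C+\ell+\Lambda\Lambda'/4$. Choose $\Lambda'$ so that the latter always exceeds $C+\Delta$.

Next, consider any plan that sets up only in candidates. The coefficient of $W$ in its cost receives from each block the price of the anchor, plus $R/2-\bar\xi(v)$ for each setup $v$ in that block. With exactly one setup, this contribution is $2.5R+\bar\eta_{\text{anchor}}$. With several setups, or with none, it is larger by at least $0.4R$. A sufficiently large $W$ therefore makes all $f_v$ nonnegative and gives (b) for these plans.

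Finally, give every other period unit production cost 1 and setup cost $|C|+\Delta+1$. Each choice above only has to exceed a polynomial in $n$ and the earlier numbers, which gives the size bound. □

Multiplying all demands and setup costs by a common denominator makes them integers and only rescales the objective.

### 5.2. The ULSUB model

**Theorem 5.2.** *Suppose that, for some $\varepsilon>0$, the ULSUB model can be solved in $\mathcal O(n^{3-\varepsilon})$ time on instances with integer $\Gamma$ and polynomially bounded integer costs and demands. Then branching programs admit an exponential speedup.*

*Proof.* We encode an assignment by three integers $a$, $t$ and $x_0$. The threshold will represent $a$ and $t$, and the plan will carry $x_0$.

*Encoding.* Assume $\varepsilon\le1$, and fix an integer $g\ge36/\varepsilon$. Divide the variables into $3g$ groups of size at most $\nu=\lceil N/(3g)\rceil$. By Bertrand's postulate, there are primes $\pi_i\in(2^{\nu+i-1},2^{\nu+i}]$ for $i=1,\dots,g$. Their product is $U=\mathcal O(2^{N/3})$.

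The last $\nu$ bits of the residues of $a$, $t$ and $x_0$ modulo $\pi_i$ give values to three of the groups. By the Chinese remainder theorem, every assignment has an encoding in $\{0,\dots,U-1\}^3$. Let $Q_r$ be the prime associated with the variable queried in step $r$.

*Layers.* Put $X=(2m+1)U$. The elements of the successive layers carry *states*

$$z,\ t,\ x_0,\ x_1,\ \dots,\ x_{2m},\ t',\ z'\in\{0,\dots,X\},$$

and a final layer has a single element. All links are fixed.

The two links through $x_{2r-2},x_{2r-1},x_{2r}$ carry a common label. It consists of three residues $\bar a,\bar t,\bar x$ modulo $Q_r$, and an arc of step $r$ whose mark agrees with the value that these residues give to the queried variable. All other links have label 0.

An element consists of a state and the labels of its links. We keep only the elements consistent with

$$x_{2r-2}\equiv\bar x+(r-1)(\bar a+\bar t),\quad x_{2r-1}\equiv\bar x+(r-1)(\bar a+\bar t)+\bar a,\quad x_{2r}\equiv\bar x+r(\bar a+\bar t)\pmod{Q_r}.$$

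In layer $x_{2r}$, for $0<r<m$, we also require the arc of step $r$ to end where the arc of step $r+1$ begins.

For $r=1,\dots,m$, write $e_r=x_{2r-1}-x_{2r-2}$ and $\tau_r=x_{2r}-x_{2r-1}$. Put $e_0=z$ and $e_{m+1}=z'$. Call a path *uniform* if all the $e_r$ have a common value $a$, and $\tau_1=\dots=\tau_m=t=t'$.

On a uniform path, the congruences force $(\bar a,\bar t,\bar x)\equiv(a,t,x_0)$ in every step. Its arcs then show that the program accepts the encoded assignment. Conversely, an accepted assignment gives a uniform path with all states at most $X$. So the program is satisfiable exactly when a uniform path exists. In particular, we may assume that no layer is empty.

*Readings.* Let $M=10(m+1)X^2$ and $\Omega=2(M+1)X$. For the layers $z$, $z'$, $x_{2r-1}$ and $x_{2r-2}$, with $1\le r\le m$, let $y$ denote $z$, $z'$, $x_{2r-1}$ and $X-x_{2r-2}$, respectively. Each of these layers has output $\Omega y$, and its outgoing link has the offsets $-\Omega(s-\frac12)$ for $s=1,\dots,X$. For every real $\theta$, keeping only the first $y$ terms gives

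$$\sum_{s=1}^X\big(\Omega(y-s+\tfrac12)-\theta\big)^+\ge\tfrac12\Omega y^2-\theta y,\tag{4}$$

with equality if $|\theta|\le\Omega/2$.

The layers $t$, $x_{2m}$ and $t'$ output their states. The link leaving $t$ has $m+1$ copies of the offsets $Ms$, for $-X\le s\le X$. The link leaving $t'$ has one copy, and the link leaving $x_{2m}$ has no offsets.

Number the copies $r=0,\dots,m+1$, and put $t_r=t$ for $r\le m$ and $t_{m+1}=t'$. Since $|e_r|\le X$, keeping the terms with $s\ge e_r$ gives

$$\sum_{s=-X}^X(Ms+t_r-\theta)^+\ge(X+\tfrac12-e_r)(t_r-\theta)+\tfrac12M\big(X(X+1)-e_r^2\big)+\tfrac12|Me_r+t_r-\theta|,\tag{5}$$

with equality if $\theta=Me_r+t_r$.

Choose the budget $\Gamma=mX+(m+2)(X+\frac12)$. It is an integer, and it is smaller than the number of readings. Add $\Gamma\theta$ to all the inequalities (4) and (5). The values $y$ sum to $mX+\sum_{r=0}^{m+1}e_r$, so the terms linear in $\theta$ cancel. Writing $\mathbf o$ for the vector of readings, we obtain

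$$\Gamma\theta+\sum_i(o_i-\theta)^+\ge\Phi+\sum_{r=0}^{m+1}\Big(\tfrac12|Me_r+t_r-\theta|-t_re_r-\tfrac12Me_r^2\Big),\tag{6}$$

where

$$\Phi=\tfrac12\Omega\sum y^2+\sum_{r=0}^{m+1}\Big((X+\tfrac12)t_r+\tfrac12MX(X+1)\Big).$$

*Length.* Let $\sigma=1/(4X)$. We prescribe

$$\ell=-\Phi+\tfrac12M\sum_{r=0}^{m+1}e_r^2+(m+1+\sigma m)\,tz+t'z'+\sigma\Big(tx_0-t'x_{2m}+\tfrac12\sum_{r=1}^m(\tau_r^2+t^2)\Big).$$

This expression consists of terms in a single state and of multiples of products of consecutive states. Each output is a nonconstant affine function of its state. Suitable $D$ and $\psi$ therefore realize $\ell$.

Now add $\ell$ to (6), and use $x_{2m}=x_0+\sum_{r=1}^m(e_r+\tau_r)$. The right-hand side becomes

$$\tfrac12\sum_{r=0}^{m+1}|Me_r+t_r-\theta|+(1+\sigma)\,t\sum_{r=1}^m(z-e_r)+\sigma(t-t')x_{2m}+\tfrac\sigma2\sum_{r=1}^m(\tau_r-t)^2.\tag{7}$$

If two of the $e_r$ differ, then (7) is at least $(M-X)/2-4mX^2-X/4>0$. If they all agree, the second term vanishes and the first is at least $|t-t'|/2$. In that case, (7) is at least

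$$\tfrac14|t-t'|+\tfrac\sigma2\sum_r(\tau_r-t)^2.$$

By Lemma 3.2, it follows that $\ell+T_\Gamma(\mathbf o)\ge0$ on every path, strictly unless the path is uniform. On a uniform path, $\theta=Ma+t$ gives equality in (4) and (5) and makes (7) zero. Hence $\ell+T_\Gamma(\mathbf o)=0$ exactly on the uniform paths.

*The instance.* Apply Lemma 5.1 with $\Delta=3R\Gamma$. Set $\hat d_i=1$ on the probes and $\hat d_i=0$ elsewhere. The plan of a path has robust cost $C+\Delta+\ell+T_\Gamma(\mathbf o)$, and every other plan costs more than $C+\Delta$. The optimum is thus $C+\Delta$ exactly when the program is satisfiable.

There are $B=\mathcal O(2^{N/g}m^2)$ labels, so $n=\mathcal O(mXB^2)=\mathcal O(2^{N/3+2N/g}m^6)$. All numbers and their common denominator are polynomial in $n$. Since $(3-\varepsilon)(1/3+2/g)\le1-\varepsilon/6$, the assumed algorithm decides satisfiability in $2^{(1-\varepsilon/6)N}m^{\mathcal O(1)}$ time, including the construction. □

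### 5.3. The ULSUR model

**Theorem 5.3.** *Suppose that, for some constants $K$ and $\varepsilon>0$, the ULSUR model can be solved in $\mathcal O(\Gamma^Kn^{4-\varepsilon})$ time on instances with $\Gamma\ge1$ and polynomially bounded numerators and denominators. Then branching programs admit an exponential speedup. In particular, this follows from an $\mathcal O(\Gamma\Theta n^2)$ algorithm.*

*Proof.* Divide the variables into four quarters, and number the assignments of each quarter by $1,\dots,U$, where $U=2^{\lceil N/4\rceil}$ and repetitions are allowed. Set

$$B=2m^2,\qquad \Theta=Bm(U+1)+\frac m2,\qquad \beta=\frac1\Theta,\qquad \Gamma=1+(1-\beta)\frac m2.$$

Then $u=m/2$ in Lemma 3.1. Put $\omega_1=(1-\beta)/2$, $\omega_2=\beta/4$ and $M=16U\Theta$.

*The chain.* For each step of the program, the chain has a gadget of class 1 followed by a gadget of class 2. A gadget of class $l$ has three layers, with states $y,t,z\in\{1,\dots,U\}$.

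- Its first link is fixed, with output $My$, the single offset 0, and $D=-t/M$.
- Its second link is moving, with output $t$, offsets $M,2M,\dots,UM$, and $D=\kappa=z$.
- Its element costs add up to $-\omega_l(Mz+t)/2$.

Links between gadgets have no offsets and have $\xi=D=0$. A gadget thus contributes $t(z-y)-\omega_l(Mz+t)/2$ to the length. Its largest reading is $\mu=\max\{My,Mz+t\}$.

The states $t$ and $z$ of the two gadgets of a step represent the four quarters. Each element of these six layers consists of a state and an arc of that step. The arc is the label on the five inner links. The link to the next step uses as its label the node at which the two arcs must meet. In the layer representing the quarter of the queried variable, we keep only the elements whose state agrees with the mark of their arc.

Call a path *uniform* if $y=z$ in every gadget, and all gadgets of the same class have the same pair $(t,z)$. A uniform path exists exactly when the program is satisfiable, so we may again assume that no layer is empty.

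Let $\mathbf o^l$ be the readings of class $l$. We have $T_{m/2}(\mathbf o^l)\ge\frac12\sum\mu$, summed over the $m$ gadgets of that class, with equality exactly when their values $\mu$ agree. Therefore,

$$\ell+\sum_{l=1}^2\omega_lT_{m/2}(\mathbf o^l)\ge\sum_{\text{gadgets}}\Big(t(z-y)+\frac{\omega_l}2(\mu-Mz-t)\Big).\tag{8}$$

If $y\le z$, the summand equals $t(z-y)$. If $y>z$, it is at least $(y-z)(\omega_lM/2-5U/4)$, which is positive. Since $Mz+t$ determines $(t,z)$, the left-hand side of (8) is nonnegative and vanishes exactly on the uniform paths.

*The instance.* Apply Lemma 5.1 with $\Delta=3R(\omega_1+\omega_2)m/2$. Give the probes of class 1 deviation $1/2$, and lower their nominal demand to $1-\beta/2$. Give the probes of class 2 deviation $1/4$. All other periods have deviation zero.

There are $\Theta-m/2$ probes of class 1. The adversary can put $w_i=\beta$ on all of them, which restores their demand to 1. Hence every plan costs at least its nominal cost in Lemma 5.1, and plans that do not correspond to paths cost more than $C+\Delta$.

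In the plan of a path, $c_i\ge0.9R$ on the probes of class 1, and $c_i\le0.8R$ everywhere else. So $T_{m/2}(\mathbf c)$ involves only class 1. The sum $T_\Theta(\mathbf c)$ consists of all of class 1 and the $m/2$ largest values of class 2. By Lemma 3.1(1), the robust cost is $C+\Delta$ plus the left-hand side of (8). The optimum is thus $C+\Delta$ exactly when the program is satisfiable.

Finally, $n=\mathcal O(m^32^{N/4})$, $1\le\Gamma\le m$, and all numbers are polynomially bounded. Taking $\varepsilon\le1$, the total running time is $2^{(1-\varepsilon/4)N}m^{\mathcal O(1)}$. The last statement follows from $\Theta\le n$. □

### 5.4. Budgets that are not regular

**Proposition 5.4.** *The ULSUB model is NP-hard when $\Gamma$ and $\beta$ are arbitrary rational inputs.*

*Proof.* We reduce from Partition, with positive integers $a_1,\dots,a_g$ of sum $2S$. Take a chain with $B=1$ and $g+1$ fixed links, each with $D=0$ and the single offset 0. The first $g$ layers have states $y_j\in\{0,1\}$ and outputs $a_jy_j$. The last two layers are singletons with output and cost 0.

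These choices determine $R$. With $\alpha=3R$, put

$$\beta=\frac{g\alpha+S}{(g+1)\alpha+S},\qquad \Gamma=\beta(g+1),\qquad \psi(y_j)=-\frac{1+\beta}2a_jy_j.$$

Then $g<\Gamma<g+\beta$. Apply Lemma 5.1 with $\Delta=g\alpha+S$, and set $\hat d_i=1$ on the probes and $\hat d_i=0$ elsewhere. By Lemma 3.1(3), a path with $s=\sum_ja_jy_j$ has robust cost

$$C-\frac{1+\beta}2s+\max\big\{g\alpha+s,\ \beta((g+1)\alpha+s)\big\}=C+g\alpha+\frac{1-\beta}2\big(S+|s-S|\big).$$

All other plans cost more than $C+\Delta$. The optimum therefore equals $C+g\alpha+(1-\beta)S/2$ exactly when the integers can be split evenly. All numbers have polynomial encoding length. □

## 6. Conclusion

We have replaced the dynamic program of [11] by algorithms that fix the thresholds of the worst case first and optimize the setups afterwards. With a regular budget, the ULSUB model is solved in $\mathcal O(n^3\log n)$ time. This exponent is best possible unless branching programs admit an exponential speedup. Under the same proviso, the ULSUR model is strictly harder, with an exponent between 4 and 5. For fixed accuracy, the ULSUR model and the ULSUB model with a regular budget can both be approximated in near-linear time.

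Three questions remain open here. The first is whether the factor $\Theta$ in the ULSUR bound can be removed. The second concerns small budgets. The instances of Theorem 5.2 have a large $\Gamma$, so a subcubic ULSUB algorithm for constant $\Gamma$ is not excluded. The third is the complexity of budgets that are not regular when $\beta>1/2$ is fixed.
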